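# A dimension threshold for Riemannian certificates of nonlinear detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for moving horizon estimation rest on incremental input/output-to-state stability (δ-IOSS). Schiller, Muntwiler, Köhler, Zeilinger, and Müller verify this property by a differential linear matrix inequality (LMI), using a Riemannian metric that splits as a product in suitable coordinates. We determine how far this restriction can be relaxed. We consider smooth, uniformly bounded metrics on geodesically convex domains and outputs with additive noise, under a compactness or regularity assumption. Let $\Delta$ be the distortion of the output level sets. The LMI with rate $\eta$ implies exponential δ-IOSS if $\eta\Delta^2<1$, whereas an undetectable system satisfies it if $\eta\Delta^2>1$. Hence a metric is *admissible*, meaning that the test is valid for all dynamics, rates, and gains, exactly when $\Delta=1$. For $n$ unconstrained states and $1\le p<n$ independent linear outputs, we then show that product metrics certify as many systems as all admissible metrics together if and only if $p=1$ or $n-p\le2$. In all other dimensions, starting with $n=5$, we construct an admissible metric and a system with inputs that it certifies, although no product metric does so in any coordinates.

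**Index Terms:** Moving horizon estimation; Detectability; Contraction metrics

## I. Introduction

Robust stability results for nonlinear moving horizon estimation (MHE) usually assume that the plant is incrementally input/output-to-state stable (δ-IOSS) [2], [3]. Schiller et al. [1, Thm. 2] made this assumption checkable through a linear matrix inequality (LMI) in the Jacobians of the system and a state-dependent metric. Their theorem requires coordinates in which the metric is the product of an unmeasured and a measured factor. We answer two questions about this requirement: which metrics can replace the product metrics, and whether the replacement certifies any additional system.

*Related work.* Without outputs, differential contraction in any metric can be integrated along geodesics [4]. The analogous argument for dissipativity needs a sign condition on the output weight [5], which δ-IOSS violates. The product structure in [1], related to the reduced-order observers of [6], overcomes this difficulty. Two relaxations are indicated in [1, Rem. 7]: an output-dependent measured block, and outputs that are Riemannian submersions. Later work treats LMI verification for discretized systems [7] and networks [8].

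The closest geometric results are due to Sanfelice and Praly. They show in continuous time that an observer with infinite gain margin that contracts a given Riemannian distance requires geodesically convex output level sets [9]. In [10], they study such conditions through the second fundamental form of the output and through product metrics. Our condition $\Delta=1$ is this convexity property. Their necessity results concern a class of observers, whereas ours exclude every estimator.

We use several ideas from geometry. Distortion is a notion of Gromov [11]. Orthogonal transport between totally geodesic level sets is classically known to be isometric, which yields a splitting in codimension one [12], [13]. The construction in the Appendix is a smooth, large-scale version of the self-similar tube constructions of Wu [14] and Romney and Vellis [15]; see also Tukia [16].

*Contribution.* We first show that the validity of the LMI for an arbitrary metric is governed by $\eta\Delta^2$, where $\eta$ is the rate in the LMI and $\Delta$ is the distortion of the output level sets (Theorem 1, under Assumption 1). Below one, we obtain a δ-IOSS Lyapunov function and hence an MHE design. Above one, the LMI holds for a system with two indistinguishable stable equilibria.

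Our main result concerns $n$ unconstrained states and $p$ independent linear outputs. If $p=1$ or $n-p\le2$, no hypothesis on the metric alone certifies more systems than [1, Thm. 2] (Theorem 2). If $p\ge2$ and $n-p\ge3$, the hypothesis $\Delta=1$ certifies strictly more (Theorem 3). To our knowledge, the rigidity for several outputs and the dimension at which it fails are new.

Section V shows that the sharp rate threshold for a squared range measurement with the Euclidean metric is $4/\pi^2$. It also shows that the submersion property alone cannot replace the product structure.

*Notation.* We write $\|x\|_P^2=x^\top Px$, and $\lambda_{\max}(P_2,P_1)$ is the largest generalized eigenvalue. Smooth means $C^\infty$, and $\partial$ denotes the Jacobian. Paths are Lipschitz maps on $[0,1]$. The letter $c$ denotes positive constants whose value may change from line to line.

## II. Problem setup and preliminaries

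Consider the system
$$
x^+=f(x,u,w),\qquad y=h(x)+Dw, \tag{1}
$$
with $x\in\mathbb X\subseteq\mathbb R^n$, $y\in\mathbb R^p$, known input $u\in\mathbb U$, and disturbance $w$ in a convex set $\mathbb W\ni0$. The map $f$ is continuously differentiable in $(x,w)$, and $h$ is smooth.

**Definition 1 (Exponential δ-IOSS [1, Ass. 1]).** System (1) is exponentially δ-IOSS if there are a function $W_\delta$, matrices $P_1,P_2\succ0$ and $\tilde Q,\tilde R\succeq0$, and $\tilde\eta\in[0,1)$ such that
$$
\|x-\tilde x\|_{P_1}^2\le W_\delta(x,\tilde x)\le\|x-\tilde x\|_{P_2}^2, \tag{2a}
$$
$$
W_\delta(x^+,\tilde x^+)\le\tilde\eta W_\delta(x,\tilde x)+\|w-\tilde w\|_{\tilde Q}^2+\|y-\tilde y\|_{\tilde R}^2 \tag{2b}
$$
for all $x,\tilde x\in\mathbb X$, all $w,\tilde w\in\mathbb W$, and every common input $u\in\mathbb U$.

A *metric* is a smooth symmetric matrix function with $P_1\preceq P(x)\preceq P_2$ on $\mathbb R^n$ for some $P_1,P_2\succ0$. Let $d$ be its Riemannian distance. Then $d^2$ is the minimal energy $\int_0^1\|\dot\gamma\|_{P(\gamma)}^2\,dt$ of a connecting path, and it satisfies (2a).

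With $A=\partial_xf$, $B=\partial_wf$, and $C=\partial h$, the LMI of [1, Thm. 2] states that
$$
\|A\delta_x+B\delta_w\|_{P(x^+)}^2\le\eta\|\delta_x\|_{P(x)}^2+\|\delta_w\|_Q^2+\|C\delta_x+D\delta_w\|_R^2 \tag{3}
$$
on $\mathbb X\times\mathbb U\times\mathbb W$ for all $\delta_x,\delta_w$. Here $\eta\in(0,1)$ and $Q,R\succeq0$. A multiple of $\|C\delta_x\|^2$ on the right can always be absorbed in $Q$ and $R$, since
$$
\|C\delta_x\|^2\le2\|C\delta_x+D\delta_w\|^2+2\|D\delta_w\|^2. \tag{4}
$$

**Definition 2 (Admissible metric).** Given $\mathbb X,\mathbb W,h,D$, a metric $P$ is admissible if (3) implies exponential δ-IOSS for every $f$, $\mathbb U$, $\eta\in(0,1)$, and $Q,R\succeq0$.

Thus [1, Thm. 2] exhibits a family of admissible metrics. Any version of it with a weaker hypothesis on $P$ can contain only admissible metrics.

**Assumption 1 (Domain and output).** The set $\mathbb X$ is closed, and any two of its points are joined within $\mathbb X$ by a minimizing geodesic of $P$. In addition, one of the following holds.

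(a) $\mathbb X$ is compact.

(b) $\partial h$ is bounded on $\mathbb X$, and there is $c$ such that for all $a,b\in\mathbb X$, some $b'\in\mathbb X$ satisfies $h(b')=h(a)$ and $\|b-b'\|\le c\|h(a)-h(b)\|$.

Geodesic convexity is also assumed in [1]. If $\mathbb X=\mathbb R^n$ and $h$ is linear, Assumption 1 holds for every metric.

## III. Verification of δ-IOSS with general metrics

In this section, we characterize when (3) implies δ-IOSS. For $a,b\in\mathbb X$ with $h(a)=h(b)$, let $d_h(a,b)\in[0,\infty]$ be the infimal $P$-length of a path from $a$ to $b$ in $\mathbb X$ along which $h$ is constant. The *distortion* is
$$
\Delta=\sup\left\{\frac{d_h(a,b)}{d(a,b)}:\ a,b\in\mathbb X,\ a\ne b,\ h(a)=h(b)\right\}\in[1,\infty], \tag{5}
$$
with $\Delta=1$ if there is no such pair. It does not depend on $f$.

**Theorem 1 (Distortion criterion).** Let Assumption 1 hold and let $\eta\in(0,1)$.

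(i) Suppose $\eta\Delta^2<1$. If (3) holds, then for every $\tilde\eta\in(\eta\Delta^2,1)$ the function $W_\delta=d^2$ satisfies (2) with suitable $\tilde Q,\tilde R$. For every $\tilde\eta<\eta\Delta^2$, this conclusion fails for some $f,Q,R$ satisfying (3).

(ii) Suppose $\eta\Delta^2>1$. Then (3) holds for some $Q,R$ and a smooth $f:\mathbb R^n\to\mathbb X$, independent of $u$ and $w$, that has two distinct asymptotically stable equilibria with the same output. This system is not δ-IOSS, and no estimator converges from both equilibria.

*Proof.* **Part I: Sufficiency.** Let $d_R(a,b)$ be the infimal length of a path in $\mathbb X$ from $a$ to $b$, measured with $\eta P+C^\top RC$. Assumption 1 gives $d_R\le c\,d$. For pairs with equal outputs, $d_R\le\sqrt\eta\,d_h\le\sqrt\eta\,\Delta d$. We claim that for every $\lambda>\sqrt\eta\,\Delta$ there is $c$ such that
$$
d_R(a,b)\le\lambda d(a,b)+c\|h(a)-h(b)\|\qquad\text{for all }a,b\in\mathbb X. \tag{6}
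$$
In case (b), this follows from $d_R(a,b)\le\sqrt\eta\,\Delta d(a,b')+c\,d(b',b)$ and the triangle inequality.

In case (a), suppose that $(a_k,b_k)$ violates (6) with $c=k$. Then $\|h(a_k)-h(b_k)\|=o(d(a_k,b_k))$. Along a subsequence, $(a_k,b_k)\to(a,b)$ with $h(a)=h(b)$. If $a\ne b$, continuity gives $d_R(a,b)\ge\lambda d(a,b)$, which is impossible.

If $a=b$, let $\gamma_k$ be a minimizing geodesic in $\mathbb X$ from $a_k$ to $b_k$, and put $\zeta_k=h\circ\gamma_k$. The geodesic equation and compactness give $\|\ddot\zeta_k\|\le c\,d(a_k,b_k)^2$. The mean of $\dot\zeta_k$ is $h(b_k)-h(a_k)$, so $\sup\|\dot\zeta_k\|=o(d(a_k,b_k))$. Hence $d_R(a_k,b_k)\le(\sqrt\eta+o(1))\,d(a_k,b_k)$, again a contradiction. This proves (6).

Now apply (3) along paths in $\mathbb X$ with $w$ fixed, and then along the segment from $w$ to $\tilde w$. With (6), this yields
$$
d(x^+,\tilde x^+)\le d_R(x,\tilde x)+c\|w-\tilde w\|\le\lambda d(x,\tilde x)+c\|y-\tilde y\|+c\|w-\tilde w\|.
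$$
Choose $\lambda^2<\tilde\eta$. Squaring and using Young's inequality gives (2b).

**Part II: Counterexamples.** Let $0<\lambda\le1$ and $\lambda<\sqrt\eta\,\Delta$. Choose $a\ne b$ with $h(a)=h(b)$ and $\sqrt\eta\,d_h(a,b)>\lambda d(a,b)$. Let $d_k$ be the distance on $\mathbb R^n$ induced by the continuous matrix function
$$
G_k=\eta P+k\left(C^\top C+\operatorname{dist}(\cdot,\mathbb X)^2I\right).
$$
We first show that
$$
\sup_k d_k(a,b)\ge\sqrt\eta\,d_h(a,b). \tag{7}
$$
Suppose the supremum is a finite number $L_\infty$. Take paths from $a$ to $b$ with $G_k$-length at most $L_\infty+1/k$ and constant Euclidean speed. They are uniformly Lipschitz, so a subsequence converges uniformly to a path $\gamma$. Length is lower semicontinuous and $G_k$ increases with $k$, so $\gamma$ has $G_j$-length at most $L_\infty$ for every $j$. Hence $C\dot\gamma=0$ and $\operatorname{dist}(\gamma,\mathbb X)\dot\gamma=0$ almost everywhere. Thus $\gamma$ stays in $\mathbb X$ and in one level set, which proves (7).

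Fix $k$ with $L:=d_k(a,b)>\lambda d(a,b)$. The function $\min\{d_k(a,\cdot),L\}$ is 1-Lipschitz for $d_k$ and constant outside a compact set. Mollification gives a smooth function within $\varepsilon$ of it whose differential has $G_k$-norm at most $1+\varepsilon$. Compose this function with a smooth nondecreasing step that equals 0 below $2\varepsilon$, equals 1 above $L-2\varepsilon$, and has slope at most $1/(L-5\varepsilon)$. For small $\varepsilon$, the result $\sigma:\mathbb R^n\to[0,1]$ equals 0 near $a$, equals 1 near $b$, and satisfies
$$
\lambda d(a,b)\,|\partial\sigma(x)\delta_x|\le\|\delta_x\|_{G_k(x)}.
$$

Let $\gamma$ now be a minimizing geodesic in $\mathbb X$ from $a$ to $b$, and set $f(x)=\gamma(\lambda\sigma(x))$. On $\mathbb X$,
$$
\|A\delta_x\|_{P(x^+)}^2\le\eta\|\delta_x\|_{P(x)}^2+k\|C\delta_x\|^2,
$$
so (3) holds by (4). Moreover, $d(f(a),f(b))=\lambda d(a,b)$. Choosing $\tilde\eta<\lambda^2<\eta\Delta^2$ completes (i). In case (ii), choose $\lambda=1$. Then $f\equiv a$ near $a$ and $f\equiv b$ near $b$. ∎

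**Corollary 1 (Admissibility and MHE).** Under Assumption 1, $P$ is admissible if and only if $\Delta=1$. Furthermore, if (3) holds and $4\lambda_{\max}(P_2,P_1)(\eta\Delta^2)^M<1$, then the MHE scheme of [1] with horizon $M$ and suitable weights is robustly globally exponentially stable.

*Proof.* If $\Delta=1$, Theorem 1(i) applies to every $\eta<1$. If $\Delta>1$, Theorem 1(ii) applies to some $\eta<1$. By [1, Cor. 1], under (2) the scheme with weights $P_2,\tilde Q,\tilde R$ and discount $\tilde\eta$ is robustly globally exponentially stable whenever $4\lambda_{\max}(P_2,P_1)\tilde\eta^M<1$. It remains to take $\tilde\eta$ close to $\eta\Delta^2$. ∎

## IV. Necessity of the product structure

We now compare the admissible metrics with those allowed in [1]. Throughout this section, $\mathbb X=\mathbb R^n$ and $h(x)=Cx$ has rank $p$, with $1\le p<n$. After a linear change of coordinates, $x=(z,s)\in\mathbb R^{n-p}\times\mathbb R^p$ and $h(x)=s$. We fix $c_1,c_2>0$ with $c_1I\preceq P\preceq c_2I$.

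**Definition 3 (Block-diagonal and product metrics).** A metric is block-diagonal if there is a diffeomorphism $x\mapsto(\xi(x),s)$ of $\mathbb R^n$ such that
$$
\|\delta_x\|_{P(x)}^2=\|\partial\xi(x)\delta_x\|_{\bar P_x(\xi(x))}^2+\|\delta_s\|_{\bar P_y(x)}^2. \tag{8}
$$
It is a product metric if, in addition, $\bar P_y$ is constant.

In the coordinates of [1, Ass. 2], the last $p$ coordinates are an invertible affine function of $s$. Hence the product metrics are exactly the smooth metrics allowed in [1, Thm. 2]. They include all constant metrics.

We call a vector *vertical* if it is tangent to a level set of $h$, and *horizontal* if it is $P$-orthogonal to that level set.

### A. Rigidity for one output or at most two unmeasured states

**Theorem 2 (Product metrics suffice).** Let $p=1$ or $n-p\le2$. Then a metric is admissible if and only if it is block-diagonal. Every system that satisfies (3) with an admissible metric also satisfies (3) with a product metric, the same $\eta$, and suitable $Q,R$.

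The proof rests on two propositions. Completing the square gives
$$
\|\delta_x\|_{P(x)}^2=\|\delta_z-K(x)\delta_s\|_{P_z(x)}^2+\|\delta_s\|_{P_s(x)}^2, \tag{9}
$$
where $K$ is bounded and $c_1I\preceq P_z,P_s\preceq c_2I$. The vector fields $X_i=(Ke_i,e_i)$, $i=1,\dots,p$, span the horizontal spaces. They are bounded, so their flows $\Phi^i_t$ are complete. These flows map level sets onto level sets.

Recall that a *Killing field* is a vector field whose flow consists of isometries. On a complete connected manifold, this flow is complete, and an isometry is determined by its value and derivative at one point [17, Ch. VI].

**Proposition 1 (Brackets generate slow isometries).** Let $\Delta=1$. Then every $\Phi_t^i$ restricts to an isometry between level sets. On each level set $F$, the bracket $Z=[X_i,X_j]$ is a Killing field whose flow $\varphi_t$ satisfies
$$
d(a,\varphi_t(a))^2\le16c_2|t|\qquad\text{for all }a\in F,\ t\in\mathbb R. \tag{10}
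$$

*Proof.* Since $d_h=d$, every geodesic $\gamma$ of a level set is a geodesic of $P$. Differentiating $\langle X_i,\dot\gamma\rangle_P=0$ gives $\langle\nabla_{\dot\gamma}X_i,\dot\gamma\rangle_P=0$. Thus the Lie derivative of $P$ along $X_i$ vanishes on vertical vectors. The flow takes vertical vectors to vertical vectors, so it preserves their lengths.

Consequently, $\psi_\varepsilon=\Phi^j_{-\varepsilon}\circ\Phi^i_{-\varepsilon}\circ\Phi^j_\varepsilon\circ\Phi^i_\varepsilon$ is an isometry of $F$. The expansion
$$
\psi_\varepsilon(x)=x+\varepsilon^2Z(x)+O(\varepsilon^3)
$$
holds locally together with its derivatives in $x$. Hence $Z$ is a Killing field on $F$.

Let $\Pi_t$, $t\in[0,1]$, be the map obtained by running these four flows in succession at speed $4\varepsilon$, so that $\Pi_0=\mathrm{id}$ and $\Pi_1=\psi_\varepsilon$. Let $\gamma$ be a minimizing geodesic in $F$ from $a$ to $b$. The path $t\mapsto\Pi_t(\gamma(t))$ joins $a$ to $\psi_\varepsilon(b)$. Its velocity has a vertical part of length $d(a,b)$ and a horizontal part of squared length at most $16c_2\varepsilon^2$. These parts are orthogonal, so
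$$
d(a,\psi_\varepsilon(b))^2\le d(a,b)^2+16c_2\varepsilon^2. \tag{11}
$$
Take $b=\varphi_t(a)$ and use $\varphi_{\varepsilon^2}(b)-\psi_\varepsilon(b)=O(\varepsilon^3)$. The locally Lipschitz function $t\mapsto d(a,\varphi_t(a))^2$ then has upper right derivative at most $16c_2$. It is even and vanishes at zero, which gives (10). ∎

**Proposition 2 (No slow isometries in dimensions one and two).** Equip $\mathbb R$ or $\mathbb R^2$ with a metric. A Killing field $Z$ whose flow satisfies $d(a,\varphi_t(a))^2\le c|t|$ for all $a,t$ is identically zero.

*Proof.* On $\mathbb R$, the field has constant length $\beta$, and $d(a,\varphi_t(a))=\beta|t|$. Hence $\beta=0$. On $\mathbb R^2$, suppose $Z\not\equiv0$.

*Case 1: $Z$ has a zero $o$.* The maps $\partial\varphi_t(o)$ form a nontrivial group of rotations. Let $T$ be its least period, so that $\varphi_T=\mathrm{id}$. For $a\ne o$, the loop $\varphi_t(a)$, $t\in[0,T]$, avoids $o$. Its winding number about $o$ is $\pm1$ for $a$ near $o$, and hence for all $a\ne o$ by continuity. These loops have uniformly bounded diameter, so this is impossible for $a$ far from $o$.

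*Case 2: $Z$ has no zero.* Then $Z$ has no periodic orbit, because a periodic orbit in the plane encloses a zero. Since $Z$ preserves the Riemannian area, it has a stream function $H$. This function is constant along orbits, and $\|\nabla H\|=\|Z\|>0$, where gradients and norms are Riemannian.

Let $\gamma(r)$, $r\ge0$, be an integral curve of the unit field $\nabla H/\|\nabla H\|$, and put $\beta(r)=\|Z(\gamma(r))\|$. The function $H$ increases strictly along $\gamma$, so the map
$$
(r,t)\mapsto\varphi_t(\gamma(r))
$$
is injective. Its area element is $\beta(r)\,dr\,dt$. By the bounds on the metric, a ball of radius $\rho$ has area at most $c\rho^2$. We apply this bound to two rectangles.

The image of $[0,\rho]\times[0,\rho^2]$ lies within distance $c\rho$ of $\gamma(0)$ by hypothesis. Its area is $\rho^2\int_0^\rho\beta$. Therefore $\int_0^\infty\beta<\infty$.

For $\rho\ge1$, the image of $[0,1]\times[0,\rho/\beta(\rho)]$ lies within distance $3\rho$ of $\gamma(0)$. Indeed, one can follow $\gamma$ to $\gamma(\rho)$, follow the orbit for time $t$ at speed $\beta(\rho)$, and return along $\varphi_t\circ\gamma$. The area of this image is $\frac{\rho}{\beta(\rho)}\int_0^1\beta$. Therefore $\beta(\rho)\ge c/\rho$, which contradicts the integrability of $\beta$. ∎

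*Proof of Theorem 2.* Suppose (8) holds. Any path between two points of a level set can be moved into that level set by keeping $\xi$ and freezing $s$. This does not increase its length. Hence $\Delta=1$, and $P$ is admissible.

Conversely, let $P$ be admissible, so that $\Delta=1$. All brackets $[X_i,X_j]$ vanish, trivially if $p=1$ and by Propositions 1 and 2 if $n-p\le2$. The flows therefore commute. The map
$$
(\xi,s)\mapsto\Phi^1_{s_1}\circ\dots\circ\Phi^p_{s_p}(\xi,0)
$$
is a diffeomorphism whose derivative in $s_i$ is $X_i$. For fixed $s$, it is an isometry between level sets. Thus (9) takes the form (8), with $\bar P_x(\xi)=P_z(\xi,0)$ and $\bar P_y=P_s$.

Finally, replace $P_s$ by $c_1I$ in (9). This gives a product metric $P'$ with
$$
\frac{c_1}{c_2}P\preceq P'\preceq P\preceq P'+c_2C^\top C.
$$
By (4), inequality (3) for $P$ implies (3) for $P'$ with the same $\eta$. ∎

### B. Counterexamples in all remaining dimensions

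**Theorem 3 (Product metrics do not suffice).** Let $p\ge2$ and $n-p\ge3$. There are an admissible metric $P$, a compact input set $\mathbb U$, and a smooth $f$ such that (3) holds with $P$ for some $\eta<1$ and $Q,R$. For this system, (3) fails for every block-diagonal metric, in any coordinates, and for all $\eta<1$ and $Q,R$.

By Proposition 1, the level sets of such a metric must carry slow isometries. We obtain them from the Grushin-type line element
$$
g_0=\|dv\|^2+\frac{d\theta^2}{1+\|v\|^2},\qquad(v,\theta)\in\mathbb R^2\times\mathbb R. \tag{12}
$$
It is complete, since along a path of finite length first $v$ and then $\theta$ remain bounded.

**Proposition 3 (Cost of a shift).** Fix $v_0,v_1$, and let $e(\theta)$ be the squared $g_0$-distance from $(v_0,0)$ to $(v_1,\theta)$. Then $e$ is $2\pi$-Lipschitz.

*Proof.* Minimizing the energy over the last coordinate by the Cauchy–Schwarz inequality gives
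$$
e(\theta)=\min_v\left(\int_0^1\|\dot v\|^2dt+\frac{\theta^2}{I(v)}\right),\qquad I(v)=\int_0^1(1+\|v\|^2)\,dt,
$$
where $v$ ranges over paths from $v_0$ to $v_1$. The minimum is attained by completeness.

For a minimizer $v$, choose a unit vector $\nu\in\mathbb R^2$ orthogonal to $\int_0^1v(t)\sin(\pi t)\,dt$. Adding $\varepsilon\sin(\pi t)\nu$ to $v$ increases $I$ by $\varepsilon^2/2$. The coefficient of $\varepsilon^2$ in the objective is therefore $\frac12(\pi^2-\theta^2/I(v)^2)$. It must be nonnegative, so $|\theta|\le\pi I(v)$.

Using the same $v$ for $\theta+\tau$ gives $e(\theta+\tau)\le e(\theta)+2\pi|\tau|+\tau^2$. Subdividing an increment into arbitrarily many equal parts removes the quadratic term. ∎

The line element (12) is not uniformly bounded from below. The next result shows that it becomes so in other coordinates.

**Proposition 4 (Straightening).** There are a smooth diffeomorphism $\Psi$ of $\mathbb R^3$ and $c\ge1$ such that, at every point and for every vector $\delta$,
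$$
c^{-1}\|\delta\|_{g_0}\le\|\partial\Psi\,\delta\|\le c\|\delta\|_{g_0}.
$$

The proof is given in the Appendix.

*Proof of Theorem 3.* **Part I: The metric.** With $z'\in\mathbb R^{n-p-3}$, consider the line element
$$
\|dv\|^2+\frac{(d\theta-\sin s_1\,ds_2)^2}{1+\|v\|^2}+\|dz'\|^2+\|ds\|^2. \tag{13}
$$
It lies within a factor 3 of $g_0+\|dz'\|^2+\|ds\|^2$. By Proposition 4, it defines a uniformly bounded metric $P$ in the coordinates $x=(\Psi(v,\theta),z',s)$.

Take a path $(v,\theta,z',s)$ between two points $a,b$ of one level set, so that $s(0)=s(1)$. Put $\alpha(t)=\int_0^t\sin(s_1)\dot s_2$, and let $\bar s_2$ be the mean of $s_2$. Integration by parts and Wirtinger's inequality give
$$
|\alpha(1)|=\left|\int_0^1(s_2-\bar s_2)\cos(s_1)\dot s_1\,dt\right|\le\frac1{4\pi}\int_0^1\|\dot s\|^2dt.
$$
The energy of the path is the $g_0$-energy of $(v,\theta-\alpha)$ plus $\int_0^1(\|\dot z'\|^2+\|\dot s\|^2)\,dt$. By Proposition 3, it is at least
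$$
d_h(a,b)^2-2\pi|\alpha(1)|+\int_0^1\|\dot s\|^2dt\ \ge\ d_h(a,b)^2.
$$
Hence $\Delta=1$, and $P$ is admissible by Corollary 1.

Now let $(s_1,s_2)$ traverse the boundary of $[0,\pi/2]\times[0,1]$. Set $\theta=\alpha$ and keep the other coordinates at zero. The resulting path $\gamma$ is horizontal, and $|\alpha(1)|=1$. It therefore joins two *distinct* points $a,b$ of one level set $F$.

**Part II: The system.** Let $\ell$ be the length of $\gamma$. Choose $\lambda\in(0,1)$ with
$$
\ell\sqrt{\lambda^{-2}-1}<d(a,b), \tag{14}
$$
and let $\eta\in(\lambda^2,1)$. Let $\mathcal B$ be the closed $d$-ball of radius $\ell$ about $a$, which contains $\gamma$. Define the compact input set
$$
\mathbb U=\{(x_1,\nu_1,x_2,\nu_2):\ x_i\in\mathcal B,\ \|\nu_i\|_{P(x_i)}=1\}
$$
and the dynamics
$$
f(x,u)=x_2+\lambda\sigma(x,u)\nu_2+k(s),
$$
$$
\sigma(x,u)=\nu_1^\top P(x_1)(x-x_1)\,e^{-q},\qquad q=\|x-x_1\|_{P(x_1)}^2/\varepsilon^2.
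$$
Here $k$ is smooth, vanishes near $h(\mathcal B)$, and equals $(0,2s)$ for large $s$. Its only purpose is to make the system unstable, so that measurements are needed.

We have $|\sigma|\le\varepsilon$. The norm of $\partial_x\sigma$ with respect to $P(x_1)$ is at most $e^{-q}\max\{1,|1-2q|\}\le1$. Since $P$ is uniformly continuous near $\mathcal B$ and $\lambda^2<\eta$, there is $\varepsilon_0>0$ such that
$$
\|A\delta_x\|_{P(x^+)}^2\le\eta\|\delta_x\|_{P(x)}^2
$$
whenever $\|x-x_1\|\le\varepsilon_0$ and $\varepsilon\le\varepsilon_0$. For $\|x-x_1\|>\varepsilon_0$, the derivative $\partial_x\sigma$ tends to zero uniformly as $\varepsilon\to0$. For small $\varepsilon$, the same inequality therefore holds there with an additional term $c\|\delta_s\|^2$. By (4), the system satisfies (3).

**Part III: No block-diagonal certificate.** Suppose (3) also holds, with a rate below one, for a metric $P'$ of the form (8). Put
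$$
N(x,\nu)=\|\partial\xi(x)\nu\|_{\bar P_x(\xi(x))}.
$$
Then $N(x,\nu)\le\|\nu\|_{P'(x)}$, with equality for vertical $\nu$. Let $m>0$ be the minimum of $N$ over vertical $P$-unit vectors based in $\mathcal B$, attained at $(x_1,\nu_1)$.

At $x=x_1$, we have $f=x_2$ and $A\nu_1=\lambda\nu_2$. Applying (3) for $P'$ with $\delta_x=\nu_1$ and $\delta_w=0$ gives $\lambda N(x_2,\nu_2)\le m$. Since $(x_2,\nu_2)$ is arbitrary, at every point of $\mathcal B$,
$$
N(x,\nu)\le\frac m\lambda\|\nu\|_{P(x)}\ \text{ for all }\nu,\qquad N(x,\nu)\ge m\|\nu\|_{P(x)}\ \text{ for vertical }\nu. \tag{15}
$$

Write $\partial\xi=[N_1\ \ N_2]$, using $P$-orthonormal bases of the vertical and horizontal spaces and a $\bar P_x$-orthonormal basis of the image. The matrix $N_1$ is square, so (15) gives
$$
N_1N_1^\top\succeq m^2I,\qquad N_1N_1^\top+N_2N_2^\top\preceq m^2\lambda^{-2}I.
$$
Thus $\|N_2\|\le m\sqrt{\lambda^{-2}-1}$. Since $\gamma$ is horizontal, (14) shows that $\xi\circ\gamma$ has $\bar P_x$-length less than $m\,d(a,b)$.

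On the other hand, $\xi$ restricts to a diffeomorphism from $F$ onto $\mathbb R^{n-p}$. Hence $\xi\circ\gamma$ is also the image of a path from $a$ to $b$ within $F$. That path remains in $\mathcal B$ until it first reaches distance $d(a,b)$ from $a$. By (15), its image has length at least $m\,d(a,b)$, a contradiction. ∎

### C. Discussion

*Origin of the threshold.* A path that leaves a level set and encloses area $\varepsilon^2$ in output space pays energy of order $\varepsilon^2$. It returns displaced by $\varepsilon^2Z$. Such a detour is a shortcut unless the orbits of $Z$ advance only like $\sqrt t$, that is, like curves of dimension two at large scales. The plane fails to accommodate these orbits by the logarithmic divergence in Proposition 2. Three dimensions leave enough room to coil them.

*Flat level sets.* If $P_z$ in (9) depends only on $s$, the conclusions of Theorem 2 hold for $P$ in every dimension. Indeed, if $\Delta=1$, each level set is a Euclidean space with distance $d$. The expression $d(a,\psi_\varepsilon(b))^2-d(a,b)^2$ is then affine in $a$. By (11), it is bounded above, which forces $\psi_\varepsilon(b)=b$.

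*Scope.* Admissibility is a worst-case notion over dynamics, rates, and gains. Theorem 2 therefore leaves room for tests that couple the metric to the rate, as Theorem 1 does, or that exploit a special form of $f$. Its proof for $p\ge2$ uses arbitrarily distant points and makes no claim for bounded $\mathbb X$. Theorem 1 does not decide the boundary case $\eta\Delta^2=1$.

## V. Examples

### A. Squared range measurement

Let $\mathbb X$ be the closed unit ball in $\mathbb R^n$, $n\ge2$, with $P=I$ and $y=\|x\|^2$. No change of coordinates makes this output affine, so [1, Thm. 2] does not apply. The level sets are spheres, and the ratio of arc to chord is largest for antipodal points. Hence $\Delta=\pi/2$. By Theorem 1, the LMI is a valid test for $\eta<4/\pi^2\approx0.405$ and an invalid one for $\eta>4/\pi^2$.

An explicit failure on the unit disc is
$$
x_1^+=\tfrac14(3x_1+x_1^3),\qquad x_2^+=0,\qquad y=x_1^2+x_2^2.
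$$
The equilibria $(\pm1,0)$ are indistinguishable. With $\eta=3/4$, $Q=0$, and $R=1$, a Schur complement reduces (3) to
$$
\frac9{16}(1+x_1^2)^2\left(1-\frac{4x_1^2}{3/4+4\|x\|^2}\right)\le\frac34.
$$
On the disc, the last factor is at most $1-\mu x_1^2$ with $\mu=16/19$. The inequality of arithmetic and geometric means bounds the left side by $(1+\mu)^3/(12\mu^2)<0.735$. Thus the LMI holds with a constant metric on a convex invariant set, although the system is not detectable.

### B. A Riemannian submersion

On $\mathbb R^2$, let $y=s$ and
$$
P(z,s)=\operatorname{diag}\left(1+(\kappa-1)\cos^2s,\ 1\right),\qquad\kappa>1.
$$
The output is linear and is a Riemannian submersion onto the Euclidean line. Since $I\preceq P\preceq\kappa I$, straight segments give $\Delta^2\le\kappa$.

For $a=(0,0)$ and $b=(L,0)$, we have $d_h(a,b)=\sqrt\kappa L$. A detour along $s=\pi/2$ gives $d(a,b)\le L+\pi$. Letting $L\to\infty$ shows that $\Delta^2=\kappa$. Hence, for every $\eta\in(1/\kappa,1)$, an undetectable system satisfies (3). Since $\kappa$ is arbitrary, the submersion property alone does not make the test valid at any positive rate.

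## VI. Conclusion

Under Assumption 1, the differential LMI certifies δ-IOSS when $\eta\Delta^2<1$ and can hold for undetectable systems when $\eta\Delta^2>1$. For unconstrained states and linear outputs of full row rank, the product metrics of [1] certify everything that an admissible metric can certify exactly when there is one output or there are at most two unmeasured states. This covers all such systems of order at most four and first fails at order five.

The metric that exhibits this failure is built from infinitely many scales. It remains open whether rigidity holds in every dimension for rational metrics, which would be relevant to sum-of-squares methods.

## Appendix: Proof of Proposition 4

Following the idea of [14], [15], we repeatedly replace a tube by a coiled tube that is $\Lambda$ times thinner and $\Lambda$ times longer. Only finitely many shapes occur, so the distortion does not accumulate. Let $\mathbb D_r\subset\mathbb R^2\cong\mathbb C$ be the closed disc of radius $r$, and let $\mathcal K=[-\frac12,\frac12]^2\times[0,1]$.

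**Part I: Pipes.** Consider the orientation-preserving rigid motions $g$ that map $\mathcal K$ to an adjacent cube and the bottom face of $\mathcal K$ to the common face, where the common face is not the bottom of $\mathcal K$. There are finitely many.

For each $g$, join the center of the bottom face to the center of the common face through the center of $\mathcal K$. If this polygon has a corner, round it within its plane. Thickening the curve along a normal frame gives, for a small fixed $\rho$, a smooth embedding $T_g:\mathbb D_\rho\times[0,1]\to\mathcal K$ with
$$
T_g(v,\theta)=(v,\theta)\ \text{ near }\theta=0,\qquad T_g(v,\theta)=g(v,\theta-1)\ \text{ near }\theta=1.
$$
Its image meets the boundary of $\mathcal K$ only in the two end discs. If $g$ is the upward translation, take $T_g=\mathrm{id}$.

Fix a smooth function $\chi$ that equals 0 near $\theta=0$ and 1 near $\theta=1$. A *pipe with twist* $m\in\mathbb Z$ is a map
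$$
T_{g,m}(v,\theta)=T_g\left(e^{2\pi im\chi(\theta)}v,\theta\right).
$$
A *chain* is a smooth map whose restriction to each cylinder $\mathbb D_\rho\times[j,j+1]$ of its domain, $j\in\mathbb Z$, is a pipe evaluated at $(v,\theta-j)$ followed by a rigid motion.

**Part II: Coiling.** Divide $\mathcal K$ into $\Lambda^3$ cubes, where $\Lambda$ is a large odd integer. For each $g$, a monotone planar staircase of $\Lambda$ small cubes joins the two end discs and stays within $O(1/\Lambda)$ of the core $T_g(0,\cdot)$. We choose it to follow the straight end portions of the core. The polygon through its cube centers is isotopic to the core within the pipe. Indeed, both are graphs over the sum of the entry and exit directions, so one can interpolate linearly.

We lengthen this polygon by *pushes*. A push replaces an edge by the other three sides of a lattice square whose remaining two vertices are unused. It adds two cubes and preserves the isotopy class.

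The initial straight portion of the pipe contains a box of fixed size. Within it, with $k=\lfloor c\Lambda\rfloor$ for a small $c$, push $k$ pairwise disjoint edges $k$ times each in the first coordinate direction. This produces a planar comb with at least $k^2$ pairwise disjoint edges. Each of these can be pushed $k$ times in the second coordinate direction. Thus at least $k^3$ successive pushes are available. For large $\Lambda$, we stop after $(\Lambda^2-\Lambda)/2$ pushes and obtain exactly $\Lambda^2$ distinct cubes.

Fill these cubes with pipes scaled by $1/\Lambda$, choosing the last one so that its exit frame agrees with $g$. Put
$$
\Gamma(v,\theta)=(\Lambda v,\Lambda^2\theta).
$$
For any choice of twists in the small pipes, we obtain an embedding $S$ of $\mathbb D_{\rho/\Lambda}\times[0,1]$ into the image of $T_g$ such that $\Lambda S\circ\Gamma^{-1}$ is a chain. Near the ends,
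$$
T_{g,m}^{-1}\circ S(v,\theta)=(v,\,j+\Lambda(\theta-j))\qquad\text{for }\theta\text{ near }j\in\{0,1\}.
$$

**Part III: Extension to the surrounding space.** Choose a smooth increasing diffeomorphism $\omega$ of $\mathbb R$ with $\omega(\theta+1)=\omega(\theta)+1$ and $\omega(\theta)=\Lambda\theta$ near zero. Choose a smooth cutoff $\beta:\mathbb R^2\to[0,1]$ that equals 1 on $\mathbb D_{\rho/\Lambda}$ and is supported in the interior of $\mathbb D_\rho$. Then
$$
\Omega(v,\theta)=\left(v,\ \theta+\beta(v)(\omega(\theta)-\theta)\right)
$$
is a diffeomorphism. The embedding $E=T_{g,m}^{-1}\circ S\circ\Omega^{-1}$ of $\mathbb D_{\rho/\Lambda}\times[0,1]$ is the identity near both ends.

Let $O$ be the interior of $\mathbb D_\rho\times[0,1]$. By Part II and isotopy extension, there is a diffeomorphism $J$ with compact support in $O$ such that $J\circ E$ fixes the axis pointwise. The normal derivative of $J\circ E$ along the axis is a loop in $GL^+(2,\mathbb R)$ and has an integer degree.

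If this degree is zero, then $E$ extends to a diffeomorphism $\hat E$ with compact support in $O$. This is the standard uniqueness of framed tubular neighborhoods [18, Secs. 4.5 and 8.1]: rescaling $v$ deforms $J\circ E$ to its normal derivative, the loop is contracted, and the resulting isotopy, which is stationary near the ends, is extended.

Let $-m_g$ be the degree when all twists vanish. Twists in the small pipes add to the degree, and the twist $m$ of the large pipe subtracts from it. We give the first small pipe twist $m$, the second twist $m_g$, and all others twist zero. The degree is then zero. Moreover, the finite family
$$
\mathcal A=\{T_{g,m}:\ m=0\text{ or }m=m_{g'}\text{ for some }g'\}
$$
is closed under this replacement.

For each $T\in\mathcal A$, fix one diffeomorphism $\Theta_T=\hat E\circ\Omega$ of $\mathbb R^2\times[0,1]$. It equals $\Omega$ near $\theta=0$ and $\theta=1$, and it is the identity for $\|v\|\ge\rho$. On $\mathbb D_\rho\times[0,\Lambda^2]$, the map $\Lambda T\circ\Theta_T\circ\Gamma^{-1}$ is a chain of pipes from $\mathcal A$.

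**Part IV: Iteration.** Start with $\Psi_0=\mathrm{id}$. Suppose $\Psi_k$ is a diffeomorphism of $\mathbb R^3$ whose restriction to $\mathbb D_\rho\times\mathbb R$ is a chain of pipes from $\mathcal A$. On each slab $\mathbb R^2\times[j,j+1]$, apply the translate of $\Theta_T$ that belongs to the pipe in that slab. These maps agree with $\Omega$ near the interfaces, so they form a smooth diffeomorphism $\Theta_k$. Set
$$
\Psi_{k+1}=\Lambda\,\Psi_k\circ\Theta_k\circ\Gamma^{-1}.
$$
This map is again a chain of pipes from $\mathcal A$ on $\mathbb D_\rho\times\mathbb R$, and it fixes the origin.

Since $\mathcal A$ is finite, on $\{\|v\|\le\rho\Lambda\}$ the derivatives of $\Psi_k$ of each positive order, as well as $(\partial\Psi_k)^{-1}$, are bounded uniformly in $k\ge1$. For $\rho\Lambda^j\le\|v\|\le\rho\Lambda^{j+1}$ and $k>j$, the recursion gives $\Psi_k=\Lambda^j\Psi_{k-j}\circ\Gamma^{-j}$. Hence
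$$
\partial\Psi_k=(\partial\Psi_{k-j}\circ\Gamma^{-j})\operatorname{diag}(1,1,\Lambda^{-j}).
$$
On this shell, $\Lambda^{-j}$ is comparable to $(1+\|v\|^2)^{-1/2}$. Thus $\Psi_k$ satisfies the bounds of Proposition 4 on $\{\|v\|\le\rho\Lambda^k\}$, with $c$ independent of $k$.

The same formula bounds all derivatives locally, uniformly in $k$. A subsequence therefore converges locally with all derivatives to a smooth map $\Psi$ that satisfies the bounds everywhere. The pullback of the Euclidean metric under $\Psi$ is comparable to $g_0$ and hence complete. A local isometry from a complete connected manifold is a covering map. Since $\mathbb R^3$ is simply connected, $\Psi$ is a diffeomorphism. ∎

## References

[1] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Automat. Contr.*, vol. 68, pp. 7466–7481, 2023, arXiv:2202.12744.

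[2] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Syst. Contr. Lett.*, vol. 29, pp. 279–290, 1997.

[3] D. A. Allan, J. B. Rawlings, and A. R. Teel, "Nonlinear detectability and incremental input/output-to-state stability," *SIAM J. Contr. Optim.*, vol. 59, pp. 3017–3039, 2021.

[4] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, pp. 683–696, 1998.

[5] C. Verhoek, P. J. W. Koelewijn, S. Haesaert, and R. Tóth, "Convex incremental dissipativity analysis of nonlinear systems," *Automatica*, vol. 150, 110859, 2023.

[6] B. Yi, R. Wang, and I. R. Manchester, "Reduced-order nonlinear observers via contraction analysis and convex optimization," *IEEE Trans. Automat. Contr.*, vol. 67, pp. 4045–4060, 2022.

[7] S. Siriya, J. D. Schiller, V. G. Lopez, and M. A. Müller, "Sufficient conditions for detectability of approximately discretized nonlinear systems," arXiv:2505.17857, 2025.

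[8] C. Gatke, J. D. Schiller, and M. A. Müller, "Small-gain analysis of exponential incremental input/output-to-state stability for large-scale distributed systems," arXiv:2604.07081, 2026.

[9] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part I)," *IEEE Trans. Automat. Contr.*, vol. 57, pp. 1709–1722, 2012.

[10] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part III)," arXiv:2102.08340, 2021.

[11] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.

[12] R. Hermann, "A sufficient condition that a mapping of Riemannian manifolds be a fibre bundle," *Proc. Amer. Math. Soc.*, vol. 11, pp. 236–242, 1960.

[13] R. A. Blumenthal and J. J. Hebda, "De Rham decomposition theorems for foliated manifolds," *Ann. Inst. Fourier*, vol. 33, 1983.

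[14] J.-M. Wu, "Bilipschitz embedding of Grushin plane in $\mathbb R^3$," *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, vol. 14, 2015.

[15] M. Romney and V. Vellis, "Bi-Lipschitz embedding of the generalized Grushin plane into Euclidean spaces," *Math. Res. Lett.*, vol. 24, 2017.

[16] P. Tukia, "A quasiconformal group not isomorphic to a Möbius group," *Ann. Acad. Sci. Fenn. Ser. A I Math.*, vol. 6, 1981.

[17] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry*, vol. I. Interscience, 1963.

[18] M. W. Hirsch, *Differential Topology*. Springer, 1976.
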